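# Second-Order Attouch–Wets Derivatives in Hilbert Space: Duality without Convexity, and Existence under Compactness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper lower semi-continuous function with a quadratic minorant on a Hilbert space. We show that Noll's equivalence between second-order Attouch–Wets differentiability of $f$ and Fréchet differentiability of its proximal mapping holds without convexity, provided the proximal parameter is small. These conditions may fail everywhere. We prove that they hold on a dense set when the space is separable and the bounded sublevel sets of $f$ are compact, or merely compressible. For the class of all functions lying above a nonnegative convex integral functional on a separable $L^2$ space which vanishes at $0$, the compressibility condition is also necessary.

**Mathematics Subject Classification (2020).** 49J52, 46G05.

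**Key words:** Second-order differentiability, Attouch–Wets convergence, proximal mapping, metric projection.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $f:H\to\mathbb R\cup\{+\infty\}$ be a proper lower semi-continuous (lsc) function such that

$$f\ge-\alpha\|\cdot\|^2-\beta\quad\text{for some }0\le\alpha<\tfrac12,\ \beta\in\mathbb R. \tag{1.1}$$

Convex functions satisfy (1.1), and so does any function with a quadratic minorant after multiplication by a small positive constant. We put $g=f+\frac12\|\cdot\|^2$ and consider the proximal mapping

$$P_f(z)=\operatorname{argmin}\{f(x)+\tfrac12\|x-z\|^2:x\in H\}. \tag{1.2}$$

For convex $f$ this is the resolvent $J_f=\mathrm{id}-J_{f^*}$, and for an indicator function it is the metric projection.

Noll [12, Theorem 4.2] proved that, for $f$ continuous and convex and $H$ separable, three properties of a pair $x\in H$, $y\in\partial f(x)$ are equivalent: the second-order difference quotients of $f$ at $(x,y)$ converge in the Attouch–Wets sense to a purely quadratic function; the conjugate $g^*$ has a second-order Fréchet expansion at $x+y$; and the resolvent is Fréchet differentiable at $x+y$. He also observed, using an example of Fitzpatrick and Phelps [6], that for $f=\|\cdot\|_1$ on $L^2[0,1]$ no pair has these properties. Two questions arise. Does the equivalence depend on convexity? And for which functions do such pairs exist?

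As to the first question, Poliquin and Rockafellar [13] and Khanh, Mordukhovich, Phat and Viet [9] obtained equivalences of this type for prox-regular functions on $\mathbb R^n$. In Theorem 4.1 we prove the equivalence for every lsc function satisfying (1.1), on every Hilbert space. The relation $y\in\partial f(x)$ is replaced by a quadratic growth inequality, which is automatic in the convex case.

The second question is our main concern. In finite dimensions it is settled by Alexandrov's theorem; in particular, the metric projection onto any closed set is differentiable almost everywhere (Asplund [1]). In separable Hilbert space, the general existence results concern derivatives of Gâteaux or Mosco type. Kato [8] obtained generalized second derivatives of convex functions on a dense set, and the theory was developed by Borwein and Noll [3]. Recently Wang [16] proved that continuous convex functions on a separable Hilbert space have second-order Gâteaux expansions on a dense set. He also obtained Fréchet expansions on $\ell_p$ for $2<p<\infty$, where every Hessian is compact by Pitt's theorem. In Hilbert space the Fréchet statement is false, by the example above.

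We prove (Theorem 4.2) that *if $H$ is separable, $f$ satisfies (1.1), and the bounded sublevel sets of $f$ are compact, then the equivalent conditions hold on a dense set.* In particular, the metric projection onto any nonempty compact set, convex or not, is Fréchet differentiable on a dense set. Compactness may be weakened to compressibility, which means uniform approximability by sparse vectors and includes the balls of $\ell_p$, $p<2$, in $\ell_2$. Theorem 5.1 shows that this condition is exact for classes of the form $\{f:f\ge w\}$, where $w$ is a nonnegative convex integral functional on a separable $L^2$ space with $w(0)=0$. Either the bounded sublevel sets of $w$ are compressible, or the class contains a convex function whose resolvent is nowhere Fréchet differentiable.

Compactness does not turn a given Gâteaux derivative into a Fréchet derivative. The projection onto the cube $\{x\in\ell_2:|x_n|\le2^{-n}\}$ has Gâteaux derivative $\mathrm{id}$ at the origin and is not Fréchet differentiable there. The points therefore have to be constructed, which is done in Section 3. Two ideas in the construction are due to Wang [16]: minimizing a weighted trace of the Hessians of functions which touch from above, and passing from directional to uniform convergence by compactness. The successive choice of almost extremal points goes back to Preiss [14], and Lemma 3.4 uses the barrier from Hopf's maximum principle [7, §3.2]. The new ingredient is Lemma 3.3, which makes a touching Hessian almost compact while increasing it arbitrarily little. This step can be interlaced with the minimization infinitely often, and takes the place of Pitt's theorem.

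## 2. Notions and Tools

We write $\mathbb B(z,r)$ for closed balls. Unless otherwise stated, operators are bounded and self-adjoint, and are ordered by their quadratic forms. We abbreviate $A[h]=\frac12\langle Ah,h\rangle$, $A+s=A+s\,\mathrm{id}$, and $(\xi\otimes\xi)h=\langle\xi,h\rangle\xi$. The second-order difference quotient at a point where $f$ is finite is

$$\Delta_{f,x,y,t}(h)=\frac{f(x+th)-f(x)-t\langle y,h\rangle}{t^2}. \tag{2.1}$$

All limit functions below are even, so it suffices to let $t\downarrow0$.

Attouch–Wets convergence $\varphi_t\xrightarrow{\rm aw}\varphi$ means that, for each ball in $H\times\mathbb R$, the part of either epigraph lying in that ball has excess tending to $0$ over the other epigraph. An lsc limit inherits every continuous common minorant of the $\varphi_t$. When all the functions are bounded below by $-\frac12\|\cdot\|^2$, the definition amounts to the following.

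(AW) *Given $\rho,\epsilon>0$, for all small $t$ and for both choices $(\psi,\chi)=(\varphi_t,\varphi),(\varphi,\varphi_t)$: whenever $\|h\|\le\rho$ and $\psi(h)\le\rho$, there is $h'$ with $\|h'-h\|\le\epsilon$ and $\chi(h')\le\psi(h)+\epsilon$.*

DEFINITION 2.1. A function $q:H\to\mathbb R\cup\{+\infty\}$ is *purely quadratic* if it is lsc, its domain is a linear subspace, and it is a quadratic form on this subspace. We call $f$ *second-order Attouch–Wets differentiable* at $(x,y)$ if $\Delta_{f,x,y,t}\xrightarrow{\rm aw}q$ for such a $q$. A function $F$ is *strongly second-order differentiable* at $z$ if
$$F(z+h)=F(z)+\langle p,h\rangle+A[h]+o(\|h\|^2)$$
for some $p\in H$ and some operator $A=\nabla^2F(z)$. □

Recall the conjugacy of closed forms. If $Q$ is purely quadratic and $Q\ge c\|\cdot\|^2$ with $c>0$, then $\operatorname{dom}Q$ is a Hilbert space under $\sqrt{2Q}$, and $Q^*=A[\cdot]$ with $A=\iota\iota^*$, where $\iota$ is the inclusion into $H$. Conversely, for $A\ge0$ the conjugate of $A[\cdot]$ is purely quadratic, and its domain is the range of $A^{1/2}$.

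DEFINITION 2.2. A multifunction $T$ on $H$ with dense domain is *Fréchet differentiable* at $z$ with value $x$ if $T(z)=\{x\}$ and there is a bounded linear map $A$, not assumed symmetric, such that $\|x'-x-A(z'-z)\|=o(\|z'-z\|)$ as $z'\to z$, uniformly over $x'\in T(z')$. By density, $A=\nabla T(z)$ is unique. □

We use two classical results (see [15] for the first, and [4] for both).

*Stegall's principle.* If $\varphi$ is a continuous function, bounded above, on a nonempty closed bounded convex subset $D$ of a Hilbert space, then $\varphi+\langle v,\cdot\rangle$ attains its maximum on $D$ for vectors $v$ of arbitrarily small norm. At such a maximizer, $\varphi\ge\sup_D\varphi-\|v\|\operatorname{diam}D$.

*Šmulyan's lemma.* Let a continuous convex function $F$ be Fréchet differentiable at $z$. If $z_n\to z$, $\eta_n\to0$, and $p_n$ is an $\eta_n$-subgradient of $F$ at $z_n$, then $p_n\to\nabla F(z)$ in norm.

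DEFINITION 2.3. Let $F:H\to\mathbb R$ be continuous and convex, and let $U$ be a closed ball containing $z$ in its interior. The pair $(z,A)$ is a *cap* of $F$ on $U$ if, for some $p\in H$,

$$F(w)\le F(z)+\langle p,w-z\rangle+A[w-z]\quad\text{for all }w\in U. \tag{2.2}$$

A *cap* is a cap on some such ball. □

By convexity, (2.2) forces $A\ge0$ and Fréchet differentiability of $F$ at $z$, with $\nabla F(z)=p$. The points carrying a cap are dense. Indeed, if $F$ is bounded on $\mathbb B(z,r)$ and $M$ is large, Stegall's principle applied to $F-M\|\cdot-z\|^2$ gives a maximizer in the interior of this ball.

DEFINITION 2.4. A *gauge* is a $C^2$ function $\omega:H\to[0,\infty)$ with $\omega(0)=0$ whose Hessian is compact at every point. A function $F:H\to\mathbb R$ is *gauge continuous* if for every $z$ there is a gauge $\omega$ such that $F(z+h_n)\to F(z)$ whenever $\|h_n\|\le1$ and $\omega(h_n)\to0$. □

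For an orthonormal sequence $(e_i)$, both $\sum2^{-i}\langle h,e_i\rangle^2$ and $\sum\langle h,e_i\rangle^4$ are gauges. The first shows that weakly sequentially continuous functions on a separable space are gauge continuous. The second shows the same for functions on $\ell_2$ which are continuous for an $\ell_p$ norm with $2<p\le\infty$.

DEFINITION 2.5. A bounded set $S\subset H$ is *compressible* if there is a finite or infinite orthonormal sequence $(e_i)$ with the following property: for every $\epsilon>0$ there is $N$ such that each $x\in S$ lies within $\epsilon$ of the span of at most $N$ of the $e_i$. The choice of these $N$ vectors may depend on $x$. □

Relatively compact sets are compressible. So is the noncompact unit ball of $\ell_p$ in $\ell_2$, for $p<2$.

## 3. Existence Theory – Convex Case

Throughout this section $H$ is separable and $F:H\to\mathbb R$ is continuous and convex. We prove the following result, which will be applied to $F=g^*$.

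THEOREM 3.1. *Suppose $F$ is gauge continuous. Then $F$ is strongly second-order differentiable, with compact Hessian, on a dense subset of $H$. More precisely, for every cap $(z_0,A_0)$ and every $\epsilon>0$ there is such a point $z$ with $\|z-z_0\|\le\epsilon$ and $\nabla^2F(z)\le A_0+\epsilon$.*

We need three lemmas. The first says that a cap controls nearby points at all scales which are not too small.

LEMMA 3.2. *Let $(z,A)$ be a cap on $U$, and let $\rho,\epsilon>0$. There is $\delta>0$ such that*
$$F(w)\le F(z')+\langle p',w-z'\rangle+(A+\epsilon)[w-z']$$
*whenever $\|z'-z\|\le\delta$, $p'\in\partial F(z')$, $w\in U$ and $\|w-z'\|\ge\rho$.*

*Proof.* Let $p=\nabla F(z)$. From (2.2) and $F(z')\ge F(z)+\langle p,z'-z\rangle$ we get
$$F(w)-F(z')-\langle p',w-z'\rangle\le A[w-z]+\langle p-p',w-z'\rangle .$$
As $z'\to z$ we have $p'\to p$, so the right-hand side minus $A[w-z']$ tends to $0$ uniformly on $U$. Choose $\delta$ to make this difference at most $\epsilon\rho^2/2$. □

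The second lemma is the only place where gauge continuity is used.

LEMMA 3.3. *Let $F$ be gauge continuous, $(z,A)$ a cap, and $\epsilon>0$. There is $r>0$ such that for every $\delta>0$ one can find a point $z'$ with $\|z'-z\|<\delta$, an operator $A'$ and a compact operator $K$ for which $(z',A+\epsilon)$ is a cap on $\mathbb B(z,r)$, $(z',A')$ is a cap, and*
$$A'\le A+\epsilon,\qquad A'\le K+2\epsilon .$$

*Proof.* Let $p=\nabla F(z)$ and $R(h)=F(z+h)-F(z)-\langle p,h\rangle$. Choose $r_0\in(0,1]$ such that $R\le A[\cdot]$ on $\mathbb B(0,r_0)$. Take a gauge for $F$ at $z$ and add $\langle p,\cdot\rangle^2$ to it, obtaining a gauge $\omega$. On $\mathbb B(0,r_0)$ the function $R$ is bounded and tends to $0$ with $\omega$. Hence for every $\eta>0$ there is $M>0$ such that $R\le\eta+M\omega$ on this ball.

Choose $\sigma\in(0,\frac12)$ with $A/(1-\sigma)\le A+\epsilon/2$, and put $r=\sigma r_0/2$. This radius does not depend on $\eta$. For $\|h\|,\|k\|\le2r$, convexity gives
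$$R(h+k)\le(1-\sigma)R\Big(\frac h{1-\sigma}\Big)+\sigma R\Big(\frac k\sigma\Big)\le\Big(A+\frac\epsilon2\Big)[h]+\eta+M\omega\Big(\frac k\sigma\Big).$$
Thus the function
$$\varphi(h,k)=R(h+k)-(A+\epsilon)[h]-M\omega(k/\sigma)-\tfrac\epsilon2\|k\|^2$$
vanishes at $(0,0)$ and is at most $\eta-\frac\epsilon4(\|h\|^2+\|k\|^2)$ on $\mathbb B(0,2r)\times\mathbb B(0,2r)$. By Stegall's principle, a linear perturbation of $\varphi$ attains its maximum on this set at a point $(h',k')$ with $\varphi(h',k')\ge-\eta$. Then $\|h'\|^2+\|k'\|^2\le8\eta/\epsilon$. Fix $\eta$ so small that this implies $\|h'\|+\|k'\|<\min(\delta,r)$, and put $z'=z+h'+k'$.

Every $w\in\mathbb B(z,r)$ has the form $z+h+k'$ with $\|h\|\le2r$. Maximality in $h$ alone therefore shows that $(z',A+\epsilon)$ is a cap on $\mathbb B(z,r)$.

Let $K=M\sigma^{-2}\nabla^2\omega(k'/\sigma)$, $A_1=A+\epsilon$ and $A_2=K+2\epsilon$. Joint maximality and Taylor's formula give vectors $p_1,p_2$ such that

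$$F(z'+a+b)\le F(z')+\langle p_1,a\rangle+\langle p_2,b\rangle+A_1[a]+A_2[b] \tag{3.1}$$

for all small $a,b$. Taking $b=0$, and then $a=0$, shows that $p_1=p_2=\nabla F(z')$ and $A_2\ge0$. Define
$$A'[h]=\min_{a+b=h}\big(A_1[a]+A_2[b]\big).$$
The minimum is attained at $b=(A_1+A_2)^{-1}A_1h$, which is a bounded linear function of $h$. So this defines an operator $A'$, and (3.1) shows that $(z',A')$ is a cap. Clearly $A'\le A_1$ and $A'\le A_2$. □

Fix an orthonormal basis $(e_i)$ of $H$ and positive weights $\lambda_i$ with sum $1$, and put
$$\Phi(A)=\sum_i\lambda_i\langle Ae_i,e_i\rangle .$$
Then $\Phi$ is linear and monotone, and $\Phi(A+s)=\Phi(A)+s$. Let $E$ be the linear span of the $e_i$. By the Cauchy–Schwarz inequality, for each $a\in E$ there is $c_a>0$ such that

$$\Phi(\xi\otimes\xi)\ge c_a\langle\xi,a\rangle^2\quad\text{for all }\xi\in H. \tag{3.2}$$

The third lemma says that if a cap is not tight in some direction, then $\Phi$ can be lowered by a definite amount.

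LEMMA 3.4. *Let $a\in E$ be a unit vector, and let $L,\theta,\Lambda>0$. There is $\gamma>0$ with the following property. Suppose $(z,B)$ is a cap on $U$, $\|B\|\le L$, and*

$$\liminf_{t\downarrow0}\Delta_{F,z,\nabla F(z),t}(a)<B[a]-\theta. \tag{3.3}$$

*Then arbitrarily near $z$ there is a point $z'$, with a number $s>0$ and an operator $A'\le B+s$, such that $(z',B+s)$ is a cap on $U$, $(z',A')$ is a cap, and*
$$\Phi(A')+\Lambda s\le\Phi(B)-\gamma .$$

*Proof.* Put $\sigma=\min\{1,\theta/(14L)\}$ and $N=4/\sigma^2$. Choose $\kappa$ such that
$$2c_a\sigma^2\kappa\ge3N(1+\Lambda)+1,$$
and let $\gamma=\frac\theta4\kappa e^{-2\kappa}$.

Write $\Delta_t=\Delta_{F,z,\nabla F(z),t}$. By (3.3) there are arbitrarily small $t>0$ for which the ball $D=\{h:z+th\in U\}$ contains $\mathbb B(0,3)$ and the function $u=B[\cdot]-\Delta_t$ satisfies $u(a)>\theta$. Fix such a $t$. We have $u\ge0$ on $D$ and $u(0)=0$. The convex function $\Delta_t$ takes values in $[0,9L/2]$ on $\mathbb B(0,3)$, so $u$ is $7L$-Lipschitz on $\mathbb B(0,2)$. Hence $u\ge\theta/2$ on $\mathbb B(a,\sigma)$.

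Let $h^\perp=h-\langle h,a\rangle a$, and define
$$\pi(h)=\langle h-a,a\rangle^2+N\|h^\perp\|^2,\qquad \psi(h)=\tfrac\theta4e^{-\kappa\pi(h)}.$$
Then $\pi(0)=1$, $\pi(h)\ge\|h-a\|^2$ and $\nabla^2\pi\le2N$. Since $(\psi-u)(0)=\frac\theta4e^{-\kappa}$, Stegall's principle gives a maximizer $h'$ on $D$ of a linear perturbation of $\psi-u$ such that
$$\psi(h')-u(h')\ge\tfrac\theta4e^{-2\kappa}.$$
Put $b=\psi(h')$. As $u\ge0$, we get $\kappa b\ge\gamma$ and $\pi(h')\le2$. Consequently $\|h'\|<3$ and $\|h'^\perp\|^2\le\sigma^2/2$. Also $u(h')<\theta/4$, so $\|h'-a\|>\sigma$. It follows that $\xi=\nabla\pi(h')$ satisfies

$$\langle\xi,a\rangle^2=4\langle h'-a,a\rangle^2\ge2\sigma^2. \tag{3.4}$$

Put $z'=z+th'$, $s=3N\kappa b$ and $A'=B+s-\kappa^2b\,\xi\otimes\xi$. By maximality there is an affine function $\ell$ such that

$$\Delta_t\le B[\cdot]-\psi+\ell\quad\text{on }D,\text{ with equality at }h'. \tag{3.5}$$

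Convexity of the exponential gives $-\psi\le-b+\kappa b(\pi-\pi(h'))$ everywhere, again with equality at $h'$. The right-hand side is a quadratic polynomial with Hessian at most $2N\kappa b\le s$. Since the rescaling (2.1) preserves Hessians, $(z',B+s)$ is a cap on $U$.

The Hessian at $h'$ of the right-hand side of (3.5) is
$$B+\kappa b\nabla^2\pi-\kappa^2b\,\xi\otimes\xi\le A'-N\kappa b,$$
so $(z',A')$ is a cap by Taylor's formula. Finally, (3.2) and (3.4) give
$$\Phi(A')+\Lambda s\le\Phi(B)+\kappa b\big(3N(1+\Lambda)-2c_a\sigma^2\kappa\big)\le\Phi(B)-\gamma .$$
As $\|z'-z\|<3t$, the lemma follows. □

*Proof of Theorem 3.1.* Since the points carrying a cap are dense, it suffices to prove the last assertion. Put $\epsilon_m=2^{-m-2}\epsilon$ for $m\ge0$, and $\Lambda=1+2\Phi(A_0)/\epsilon$.

(a) We construct caps $(z_m,A_m)$ on balls $U_m=\mathbb B(z_m,r_m)$, together with numbers $\delta_m>0$ and $s_m\ge0$. Once $U_m$ and $\delta_m$ are chosen, call a triple $(z',A',s)$ *$m$-admissible* if

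- $\|z'-z_m\|<\delta_m$, $s\ge0$ and $A'\le A_m+s$;
- $(z',A_m+s)$ is a cap on $U_m$, and $(z',A')$ is a cap.

The triple $(z_m,A_m,0)$ is always $m$-admissible.

Suppose the cap $(z_m,A_m)$ is given and, if $m\ge1$, that $(z_m,A_m,s_{m-1})$ is $(m-1)$-admissible. Choose $0<r_m\le\epsilon_m$ so that $(z_m,A_m)$ is a cap on $U_m$. If $m\ge1$, require that $U_m$ lie in the interior of $\mathbb B(z_{m-1},\delta_{m-1})$. If $m$ is even, require also that $r_m$ not exceed the radius which Lemma 3.3 gives for $(z_m,A_m)$ and $\epsilon_m$.

Next choose $0<\delta_m\le r_m/2$. If $m\ge1$, take it so small that Lemma 3.2 holds with $\delta=\delta_m$ for the cap $(z_m,A_{m-1}+s_{m-1})$ on $U_{m-1}$, with $\rho=r_m/2$ and tolerance $\epsilon_{m-1}$.

Finally choose an $m$-admissible triple $(z_{m+1},A_{m+1},s_m)$. For even $m$, take it from Lemma 3.3, so that

$$s_m=\epsilon_m,\qquad A_{m+1}\le K_m+2\epsilon_m\quad\text{with }K_m\text{ compact}. \tag{3.6}$$

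For odd $m$, use that $\Phi\ge0$ on caps to arrange

$$\Phi(A_{m+1})+\Lambda s_m\le\Phi(A')+\Lambda s+\epsilon_m\quad\text{for all $m$-admissible }(z',A',s). \tag{3.7}$$

(b) We pass to the limit. For odd $m$, (3.7) gives $\Phi(A_{m+1})+\Lambda s_m\le\Phi(A_m)+\epsilon_m$. For even $m$ we have $\Phi(A_{m+1})\le\Phi(A_m)+\epsilon_m$. Summing,
$$\Lambda\sum_{m\ \rm odd}s_m\le\Phi(A_0)+\epsilon/2=\Lambda\epsilon/2,$$
and hence $\sum_m s_m\le\epsilon$. Put
$$\tau_m=\epsilon_m+\sum_{j\ge m}s_j,\qquad B_m=A_m+\tau_m.$$
Then $\tau_m\to0$, and the nonnegative operators $B_m$ decrease. They converge strongly to an operator $A$ with $0\le A\le B_m$ and $A\le A_0+\epsilon$. Moreover $\Phi(A_m)\to\Phi(A)$.

The nested balls $U_m$ shrink to a point $z$, and $\|z-z_m\|<\delta_m$ for all $m$. We claim that

$$(z,B_m)\text{ is a cap on }U_m\text{ for every }m. \tag{3.8}$$

Take $p\in\partial F(z)$ and $w\in U_m\setminus\{z\}$, and let $j\ge m$ be the last index with $w\in U_j$. Then $\|w-z\|\ge r_{j+1}-\delta_{j+1}\ge r_{j+1}/2$. By the choice of $\delta_{j+1}$,
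$$F(w)\le F(z)+\langle p,w-z\rangle+(A_j+s_j+\epsilon_j)[w-z].$$
Since $A_j+s_j+\epsilon_j\le B_j\le B_m$, this proves (3.8).

(c) We show that $\Delta_t:=\Delta_{F,z,p,t}$ converges pointwise to $A[\cdot]$. By (3.8), $\limsup_{t\downarrow0}\Delta_t(h)\le A[h]$ for all $h$. Suppose that
$$\liminf_{t\downarrow0}\Delta_t(a)<A[a]-\theta$$
for some unit vector $a\in E$ and some $\theta>0$. Then Lemma 3.4 applies to all the caps (3.8), with $L=\|B_0\|$ and the same $\gamma$.

For odd $m$, take $z',s,A'$ from that lemma, with $z'$ so close to $z$ that $\|z'-z_m\|<\delta_m$. The triple $(z',A',s+\tau_m)$ is $m$-admissible, so (3.7) gives
$$\Phi(A_{m+1})\le\Phi(A')+\Lambda(s+\tau_m)+\epsilon_m\le\Phi(A_m)+(1+\Lambda)\tau_m+\epsilon_m-\gamma .$$
Letting $m\to\infty$ yields $\gamma\le0$, a contradiction.

By scaling, $\Delta_t\to A[\cdot]$ on $E$. On any given ball the convex functions $\Delta_t$ are uniformly bounded for small $t$, by (3.8). They are therefore equi-Lipschitzian on bounded sets for small $t$, and the convergence extends to all of $H$.

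(d) It remains to prove that $A$ is compact and that the convergence is uniform. For even $m$, (3.6) gives
$$A\le B_{m+1}\le K_m+2\epsilon_m+\tau_{m+1}.$$
Let $v_n\rightharpoonup0$ and $t_n\downarrow0$. Use (3.8) and $K_m[v_n]\to0$, and then let $m\to\infty$. This gives

$$A[v_n]\to0,\qquad\Delta_{t_n}(v_n)\to0. \tag{3.9}$$

The first relation shows that $A^{1/2}$, and hence $A$, is compact.

Now let $h_n\rightharpoonup h$, $v_n=h_n-h$ and $0<\sigma<1$. By convexity,
$$\Delta_{t_n}(h_n)\le(1-\sigma)\Delta_{t_n}\Big(\frac h{1-\sigma}\Big)+\sigma\Delta_{t_n}\Big(\frac{v_n}\sigma\Big),$$
$$\Delta_{t_n}((1-\sigma)h)\le(1-\sigma)\Delta_{t_n}(h_n)+\sigma\Delta_{t_n}\Big(-\frac{1-\sigma}\sigma v_n\Big).$$
By (c) and (3.9), all limit points of $\Delta_{t_n}(h_n)$ lie between $(1-\sigma)A[h]$ and $A[h]/(1-\sigma)$. Hence $\Delta_{t_n}(h_n)\to A[h]=\lim A[h_n]$. As the unit ball is weakly sequentially compact, $\Delta_t\to A[\cdot]$ uniformly on it. □

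*Remark.* Theorem 3.1 applies to every weakly sequentially continuous convex function on $H$. It also applies to the restriction to $\ell_2$ of every continuous convex function on $c_0$ or on $\ell_p$, $2<p<\infty$. The density statement of [16, Theorem 1.4] does not give the latter conclusion, since a dense subset of $\ell_p$ need not meet $\ell_2$.

## 4. Duality and Existence – General Case

Let $H$ now be any Hilbert space, and let $f$ be proper, lsc and subject to (1.1). Then $g^*$ is continuous and convex, with $g^*\le\beta+\|\cdot\|^2/(2-4\alpha)$, and
$$P_f(z)=\{x:g(x)+g^*(z)=\langle x,z\rangle\}\subset\partial g^*(z).$$
A maximizing sequence for $\langle z,\cdot\rangle-g$ consists of $\eta_n$-subgradients of $g^*$ at $z$, with $\eta_n\to0$. Šmulyan's lemma and the lower semi-continuity of $g$ therefore give

$$P_f(z)=\{\nabla g^*(z)\}\quad\text{whenever }g^*\text{ is Fréchet differentiable at }z. \tag{4.1}$$

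In particular, $P_f$ has dense domain.

For $x\in\operatorname{dom}f$ and $z=x+y$ we consider the growth condition

$$g(x+h)\ge g(x)+\langle z,h\rangle+c\|h\|^2\quad\text{for some }c>0\text{ and all }h. \tag{4.2}$$

For convex $f$ it is equivalent to $y\in\partial f(x)$. In that case one can use the Attouch–Wets continuity of conjugation [2], as in [12]. In general $g^*$ does not determine $g$, and we argue directly.

THEOREM 4.1. *Let $f$ be a proper lsc function satisfying (1.1) on a Hilbert space $H$. For $x,y\in H$ and $z=x+y$, the following are equivalent:*

(1) *(4.2) holds, and $\Delta_{f,x,y,t}\xrightarrow{\rm aw}q$ with $q$ purely quadratic;*

(2) *(4.2) holds, and $\Delta_{g,x,z,t}\xrightarrow{\rm aw}Q$ with $Q$ purely quadratic;*

(3) *$g^*$ is strongly second-order differentiable at $z$, with gradient $x$;*

(4) *$\partial g^*$ is Fréchet differentiable at $z$, with value $x$;*

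(5) *$P_f$ is Fréchet differentiable at $z$, with value $x$.*

*When they hold, $A:=\nabla^2g^*(z)=\nabla P_f(z)$, the function $Q=q+\frac12\|\cdot\|^2$ is the conjugate of $A[\cdot]$, and the following are equivalent:*

(a) $\operatorname{dom}q=H$;

(b) *$g^{**}$ is strongly second-order differentiable at $x$;*

(c) *$A$ is invertible.*

*Proof.* Put $G_t=\Delta_{g,x,z,t}=\Delta_{f,x,y,t}+\frac12\|\cdot\|^2$. If $x\in P_f(z)$, and in particular under (4.2), a change of variables gives $G_t^*=\Delta_{g^*,z,x,t}$.

(1) ⇔ (2). Under (4.2) the description (AW) applies to both families. It is unaffected by adding or subtracting $\frac12\|\cdot\|^2$, which is bounded and uniformly continuous on bounded sets.

(2) ⇒ (3). Both $G_t$ and $Q$ vanish at $0$ and majorize $c\|\cdot\|^2$. In particular $Q^*=A[\cdot]$ for some $A\ge0$. If $\psi$ is either of these functions and $\|k\|\le1$, the supremum defining $\psi^*(k)$ may be restricted to those $h$ with $\psi(h)\le\langle k,h\rangle$. Such $h$ satisfy $\|h\|\le1/c$ and $\psi(h)\le1/c$. So (AW) gives $|G_t^*-Q^*|\le2\epsilon$ on the unit ball for small $t$, which is (3).

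(3) ⇒ (2). By (4.1), $x\in P_f(z)$. The expansion at $z$ and the quadratic upper bound on $g^*$ give $M>0$ such that
$$g^*(z+k)\le g^*(z)+\langle x,k\rangle+M\|k\|^2\quad\text{for all }k.$$
Fenchel's inequality then gives (4.2), with $c=1/(4M)$.

Let $A=\nabla^2g^*(z)$, and let $Q$ be the conjugate of $A[\cdot]$. Fix $\rho\ge1$ and $0<\eta<1$. Choose $\delta_t>0$, tending to $0$ with $t$, such that $|G_t^*-A[\cdot]|\le\delta_t$ on $\mathbb B(0,1+\rho/\eta)$. Assume $\delta_t\le1$, and let $(\psi,\chi)$ be $(G_t,Q)$ or $(Q,G_t)$.

If $\|k\|\le\rho/\eta$ and $h'$ is a $\delta_t$-subgradient of $\chi^*$ at $k$, then $\langle h'-Ak,v\rangle\le A[v]+3\delta_t$ for $\|v\|\le1$. Taking the supremum over $\|v\|=\sqrt{\delta_t}$ gives

$$\|h'-Ak\|\le C\sqrt{\delta_t},\qquad C=3+\|A\|. \tag{4.3}$$

Now let $\|h\|\le\rho$ and $\psi(h)\le\rho$. Put $k=(A+\eta)^{-1}h$, so that $\|k\|\le\rho/\eta$. By Fenchel's inequality,
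$$\psi(h)\ge\langle h,k\rangle-A[k]-\delta_t=A[k]+\eta\|k\|^2-\delta_t .$$
Hence $A[k]\le\psi(h)+\delta_t$ and $\|h-Ak\|=\eta\|k\|\le\sqrt{\eta(\rho+1)}$. Choose $h'$ with $\langle k,h'\rangle-\chi(h')\ge\chi^*(k)-\delta_t$. Then (4.3) applies, and we obtain
$$\|h'-h\|\le\sqrt{\eta(\rho+1)}+C\sqrt{\delta_t},$$
$$\chi(h')\le\langle k,h'\rangle-A[k]+2\delta_t\le\psi(h)+3\delta_t+C\rho\sqrt{\delta_t}/\eta .$$
Choosing first $\eta$ and then $t$ small proves (AW).

(3) ⇒ (4) ⇒ (5). If $x'\in\partial g^*(z+tk)$ with $\|k\|=1$, then $(x'-x)/t\in\partial G_t^*(k)$. So (4.3) gives (4), with derivative $A$. Statement (4) implies that $g^*$ is Fréchet differentiable at $z$. Then (5) follows, with the same derivative, from (4.1) and $P_f\subset\partial g^*$.

(5) ⇒ (3). Let $T=\nabla P_f(z)$ and $\epsilon>0$. Choose $\delta>0$ such that
$$\|x'-x-T(z'-z)\|\le\epsilon\|z'-z\|\quad\text{for }\|z'-z\|<\delta,\ x'\in P_f(z').$$
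Fix $\|k\|<\delta$ and $n\ge1$. For $i=0,\dots,n$ take $z_i$ in the domain of $P_f$ close to $z+ik/n$, and $x_i\in P_f(z_i)$. Then
$$\langle x_{i-1},z_i-z_{i-1}\rangle\le g^*(z_i)-g^*(z_{i-1})\le\langle x_i,z_i-z_{i-1}\rangle .$$
Insert the estimate for the $x_i$ and sum. Let $z_i\to z+ik/n$, and then $n\to\infty$. The result is
$$\big|g^*(z+k)-g^*(z)-\langle x,k\rangle-\tfrac12\langle Tk,k\rangle\big|\le\tfrac\epsilon2\|k\|^2,$$
which proves (3).

We turn to (a)–(c). As $\operatorname{dom}q$ is the range of $A^{1/2}$, (a) and (c) are equivalent. Note also that $g^{**}(x)=g(x)$, $z\in\partial g^{**}(x)$, and $\Delta_{g^{**},x,z,t}=G_t^{**}$.

If (b) holds, there is $M>0$ such that $G_t^{**}\le M\|\cdot\|^2$ on the unit ball for small $t$. Then $G_t^*(k)\ge\|k\|^2/(4M)$ for $\|k\|\le2M$, and (c) follows.

If (c) holds, choose $R>0$ such that $A[k]\ge2\|k\|$ for $\|k\|=R$. For small $t$ we have $G_t^*(k)\ge\|k\|$ on this sphere, and by convexity also outside it. For $\|h\|\le1$, the suprema defining $G_t^{**}(h)$ and $Q(h)$ may thus be restricted to $\mathbb B(0,R)$. So $G_t^{**}\to Q=A^{-1}[\cdot]$ uniformly on the unit ball, which is (b). □

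*Remarks.* (1) For convex $f$ we have $g^{**}=g$ and $0\le A\le\mathrm{id}$. Then (b) says that $f$ is strongly second-order differentiable at $x$, and (c) says that $\|\nabla J_{f^*}(z)\|=\|\mathrm{id}-A\|<1$. Thus Theorem 4.1 contains [12, Theorem 4.2]. The norm in condition (c) of that theorem has to be read as that of $\mathrm{id}-\nabla^2g^*$, as $f=0$ shows.

(2) Condition (4.2) only fixes a scale. Suppose $y$ is a proximal subgradient of $f$ at $x$, that is, $f(x+h)\ge f(x)+\langle y,h\rangle-C\|h\|^2$ for some $C$ and all small $h$. By (1.1) this holds for all $h$ with a larger $C$. So (4.2) holds for $\lambda f$ at $z=x+\lambda y$, for all small $\lambda>0$.

Moreover, $\Delta_{f,x,y,t}\xrightarrow{\rm aw}q$ with $q$ purely quadratic forces $y$ to be a proximal subgradient. Indeed, lower semi-continuity and homogeneity give $q\ge-m$ on $\mathbb B(0,2)$ for some $m$. The points $(h,-m-2)$ with $\|h\|=1$ have distance at least $1$ from $\operatorname{epi}q$, so $\Delta_{f,x,y,t}>-m-2$ on the unit sphere for small $t$.

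Hence $f$ is second-order Attouch–Wets differentiable at $(x,y)$ if and only if $P_{\lambda f}$ is Fréchet differentiable at $x+\lambda y$, with value $x$, for all small $\lambda>0$.

(3) The indicator function of $\{0\}\cup\{\pm1/n:n\ge1\}\subset\mathbb R$ satisfies (5) at $x=y=0$, with $A=\mathrm{id}$. It is not prox-regular there, and it shows that $g^{**}$ cannot be replaced by $g$ in (b).

We now come to our main result. By the *bounded sublevel sets* of $f$ we mean the sets $S_\rho=\{x:\|x\|\le\rho,\ f(x)\le\rho\}$, $\rho>0$.

THEOREM 4.2. *Let $f$ be a proper lsc function satisfying (1.1) on a separable Hilbert space $H$. Suppose its bounded sublevel sets are compressible, for instance compact. Then for all $z$ in a dense subset of $H$, $P_f(z)$ consists of one point $x$, statements (1)–(5) of Theorem 4.1 hold with $y=z-x$, and $\nabla P_f(z)$ is compact.*

*Furthermore, if $y$ is a proximal subgradient of $f$ at $x$, there are pairs $(x_n,y_n)\to(x,y)$ with $f(x_n)\to f(x)$ at which $f$ is second-order Attouch–Wets differentiable.*

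*Proof.* We show that $g^*$ is gauge continuous. Fix $z$. The function $g^*$ is bounded below on $\mathbb B(z,1)$, and $g\ge(\frac12-\alpha)\|\cdot\|^2-\beta$. So there is $\rho$ such that, for every $w\in\mathbb B(z,1)$, the supremum defining $g^*(w)$ may be restricted to $S_\rho$. Hence
$$|g^*(z+h)-g^*(z)|\le\sup_{x\in S_\rho}|\langle x,h\rangle|\quad\text{for }\|h\|\le1.$$
Take $(e_i)$ as in Definition 2.5 for $S_\rho$, and let $\omega(h)=\sum\langle h,e_i\rangle^4$. Given $\epsilon>0$, split $x\in S_\rho$ into its projection onto at most $N$ of the $e_i$ and a remainder of norm at most $\epsilon$. This gives
$$|\langle x,h\rangle|\le\rho\sqrt N\,\omega(h)^{1/4}+\epsilon\quad\text{for }\|h\|\le1.$$
So $g^*$ is gauge continuous, and the first assertion follows from Theorems 3.1 and 4.1.

For the second assertion, Remark (2) allows us to replace $f,y$ by $\lambda f,\lambda y$ and to assume (4.2) at $z=x+y$. Conjugating (4.2) shows that $g^*$ has a cap at $z$, with gradient $x$. Take $z_n\to z$ in the dense set just found, and put $x_n=\nabla g^*(z_n)$ and $y_n=z_n-x_n$. By Šmulyan's lemma $x_n\to x$, and so $y_n\to y$. Finally,
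$$g(x_n)=\langle x_n,z_n\rangle-g^*(z_n)\to\langle x,z\rangle-g^*(z)=g(x).\qquad\square$$

Taking indicator functions, we obtain an infinite-dimensional counterpart of Asplund's theorem [1], with density in place of full measure.

COROLLARY 4.3. *Let $C$ be a nonempty closed subset of a separable Hilbert space, and suppose the bounded subsets of $C$ are compressible. Then the metric projection onto $C$ is Fréchet differentiable, with compact derivative, on a dense set. This applies in particular to every nonempty compact set.*

EXAMPLE. It is not enough that $P_f$ be a compact perturbation of a linear map. On $\ell_2$ let
$$P(z)=\tfrac12\big(z_n+2^{-n}\sin(2^nz_n)\big)_{n\ge1}.$$
This is the gradient of a convex function and is nonexpansive, so it is the proximal mapping of a convex function by Moreau's characterization [10]. The map $P-\frac12\mathrm{id}$ has relatively compact range.

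Suppose $P$ were Fréchet differentiable at $z$. Using the increments $2^{-n}\tau e_n$, we would find numbers $c_n$ such that
$$\sin(2^nz_n+\tau)-\sin(2^nz_n)-c_n\tau\to0\quad\text{uniformly for }0\le\tau\le2\pi.$$
The value $\tau=2\pi$ gives $c_n\to0$. This is absurd, as the sine has oscillation $2$ over a period.

## 5. Integral Functionals

Theorem 4.2 applies to many variational integrals, regarded as extended real-valued functions on $L^2$. If $\Omega\subset\mathbb R^d$ is bounded and open, Rellich's theorem shows that it covers every proper lsc functional on $L^2(\Omega)$ which is bounded below and whose sublevel sets are bounded in $H^1_0(\Omega)$. No smoothness of the integrand is needed.

It also covers the total variation on $L^2([0,1]^2)$, although the embedding of $BV$ into $L^2$ is not compact there. Indeed, by [5] the error of best $N$-term Haar approximation in $L^2$ is at most a constant times $N^{-1/2}$ times the variation.

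We now show that, for lower bounds given by convex integral functionals without derivatives, compressibility is exactly what is needed. Let $(\Omega,\mathcal A,\mu)$ be a $\sigma$-finite measure space such that $H=L^2(\mu)$ is separable. Let $\phi:\Omega\times\mathbb R\to[0,\infty]$ be measurable, convex and lsc in the second variable, with $\phi(s,0)=0$, and put

$$w(u)=\int_\Omega\phi(s,u(s))\,\mu(ds). \tag{5.1}$$

Let $\Omega_0$ be the nonatomic part of $\Omega$, and let $\Omega_1,\Omega_2,\dots$ be the atoms, of which there are at most countably many. Put $e_n=\mu(\Omega_n)^{-1/2}\mathbf 1_{\Omega_n}$ and $\phi_n(a)=w(ae_n)$.

THEOREM 5.1. *For the functional (5.1), the following are equivalent:*

(1) *for every proper lsc $f\ge w$, $P_f$ is Fréchet differentiable on a dense set;*

(2) *every proper lsc convex $f\ge w$ is second-order Attouch–Wets differentiable at some pair $(x,y)$ with $y\in\partial f(x)$;*

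(3) *every $u\in\operatorname{dom}w$ vanishes almost everywhere on $\Omega_0$, and every null sequence $(a_n)$ satisfying $\phi_n(a_n)\le Ma_n^2$ for some $M$ and all $n$ is square summable;*

(4) *the bounded sublevel sets of $w$ are compressible.*

*Proof.* The implications (4) ⇒ (1) ⇒ (2) follow from Theorems 4.2 and 4.1.

(3) ⇒ (4). Fix $M>0$ and put
$$b_n(r)=\max\{|a|:|a|\le r,\ \phi_n(a)\le Ma^2\}.$$
Then $\sum b_n(r)^2<\infty$ for some $r>0$. Otherwise we could choose consecutive finite blocks $I_j$ of indices with $\sum_{n\in I_j}b_n(1/j)^2\ge1$, and the numbers $a_n=\pm b_n(1/j)$, $n\in I_j$, with suitable signs, would contradict (3). By dominated convergence, $\sum b_n(r)^2\to0$ as $r\to0$.

Let $\|u\|\le\rho$ and $w(u)\le\rho$. By (3), $u=\sum u_ne_n$ and $w(u)=\sum\phi_n(u_n)$. At most $\rho^2/r^2$ of the coefficients exceed $r$ in modulus. Each of the others satisfies either $u_n^2<\phi_n(u_n)/M$ or $|u_n|\le b_n(r)$, so
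$$\sum_{|u_n|\le r}u_n^2\le\frac\rho M+\sum_nb_n(r)^2 .$$
Choosing first $M$ large and then $r$ small proves (4).

(2) ⇒ (3). Suppose (3) fails. Then there are $M>0$ and a measurable function $v:\Omega\to\mathbb R$, with $\phi(s,v(s))\le Mv(s)^2$ almost everywhere, of one of two kinds:

(i) $v\ne0$ on a subset of $\Omega_0$ of positive measure;

(ii) $v=\sum a_ne_n$ pointwise, where $a_n\to0$ and $\sum a_n^2=\infty$.

To obtain (i), take $u\in\operatorname{dom}w$ not vanishing on $\Omega_0$, and restrict it to the set where $\phi(s,u(s))\le Mu(s)^2$, with $M$ large. Since pointwise changes of sign are isometries of $H$, we may assume $v\ge0$.

Define
$$f(u)=M\int_\Omega vu\,d\mu\quad\text{if }0\le u\le v\text{ almost everywhere},$$
and $f(u)=+\infty$ otherwise. This function is proper and convex, and lsc by Fatou's lemma. Convexity of $\phi(s,\cdot)$ gives $f\ge w$. Pointwise minimization yields

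$$P_f(z)=\min\{(z-Mv)^+,v\}. \tag{5.2}$$

Fix $z\in H$. There are $c>0$ and measurable sets $E_j$ such that $|z|\le cv$ on $E_j$ and $0<\|v\mathbf 1_{E_j}\|\to0$. In case (i), choose $c$ so that $\Omega_0\cap\{0<v\le c,\ |z|\le cv\}$ has positive measure, and take subsets of small positive measure. In case (ii), take $c=1$ and the infinitely many atoms for which $|\langle z,e_n\rangle|<a_n$.

Put $\tau=c+M+1$ and $h_j=\tau v\mathbf 1_{E_j}$. By (5.2),
$$P_f(z+mh_j)-P_f(z-mh_j)=h_j/\tau\quad\text{for }m=1,2 .$$
A Fréchet derivative $A$ at $z$ would satisfy $2mAh_j=h_j/\tau+o(\|h_j\|)$ for both values of $m$, which is impossible. So $P_f$ is nowhere Fréchet differentiable, and (2) fails by Theorem 4.1. □

*Remarks.* (1) For $w(x)=\sum\phi(x_n)$ on $\ell_2$, condition (3) says that $\phi(a)/a^2\to\infty$ as $a\to0$. For $w(x)=\sum c_nx_n^2$ with $c_n\ge0$, it says that $c_n\to\infty$. In particular, on $\ell_2$ every proper lsc function $f\ge\|\cdot\|_1$ has a densely Fréchet differentiable proximal mapping. On $L^2[0,1]$, the function $\|\cdot\|_1$ is the counterexample of [12].

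(2) The necessity in Theorem 5.1 refers to the whole class $\{f:f\ge w\}$. An individual function, such as $f=0$, may of course have a smooth proximal mapping without any compactness. For criteria at a given point in the case of convex sets, see [6, 11].

(3) For proper lsc convex $f$ on a separable space, $P_f$ is densely Fréchet differentiable if either $P_f$ or $\mathrm{id}-P_f$ maps bounded sets to relatively compact sets. Indeed, each of these maps is the gradient of a convex function. A compact gradient makes that function weakly sequentially continuous, so Theorems 3.1 and 4.1 apply. By the Example of Section 4, compactness of $P_f-\frac12\mathrm{id}$ is not sufficient. We leave open the case where $P_f$ is a compact perturbation of an orthogonal projection with infinite rank and corank.
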